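\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{Assumption}[lemma]{Assumption}

\def\A{\mathbb{A}}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\Ex{\mathbf{E}}
\def\cR{\mathcal{R}}
\def\cC{\mathcal{C}}
\def\hc{\hat{c}}

\title{Existence of Values and Solutions Is Undecidable for Zero-Sum Games
with Noncompact Decision Sets and Rational Payoff Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers two-person zero-sum games in which each player chooses
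$d\ge3$ nonnegative real numbers and the payoff is an inf/sup-compact rational
function with integer coefficients and without poles. Values and solutions in
mixed strategies are understood in the sense of Feinberg, Kasyanov, and
Zgurovsky. We prove that the existence of a value is $\Pi^0_2$-complete and
that the existence of a solution is $\Sigma^0_2$-complete. Thus neither
property has an algorithmically verifiable necessary and sufficient condition.
We also describe all possible pairs of lower and upper values. The values of
these games are exactly the computable real numbers, and the value functions
along segments joining two coercive rational payoffs are exactly the computable
functions on $[0,1]$. In contrast, a game with a polynomial payoff has a value
whenever each decision exposes its player to a bounded loss.
\end{abstract}

\section{Introduction}\label{sec:1}

This paper asks whether one can tell, from the formula for the payoff, that a
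zero-sum game with two noncompact decision sets has a value or a solution.

Feinberg, Kasyanov, and Zgurovsky~\cite{FKZ} developed the theory of such games
for inf/sup-compact payoffs. These payoffs are unbounded in both directions, so
the expected payoff may be undefined. Values and solutions are therefore
defined by means of sensible strategies, against which it is always defined.
The existence theorem \cite[Theorem~3.9]{FKZ} requires two further assumptions,
which concern all the remaining strategies. Several sufficient conditions for
these assumptions are given in \cite{FKZ}, together with a complete
classification of the games whose payoff is a polynomial in the difference of
two nonnegative numbers. One would like to have such a classification for all
payoffs given by algebraic formulas.

We show that this is possible for polynomials and impossible once division is
allowed. In the model of \cite{FKZ}, every polynomial game has a value, and
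every inf/sup-compact polynomial game on an orthant has a solution; see
Theorem~\ref{th:poly}, whose proof is short. Our main results concern
inf/sup-compact rational payoffs on $\R^d_+\times\R^d_+$, where $d\ge3$ is
fixed. Theorem~\ref{th:undec} states that the existence of a value and the
existence of a solution are undecidable, and it finds their exact places in the
arithmetical hierarchy. Theorems~\ref{th:values} and~\ref{th:pencil} show that
the lower and upper values, and the dependence of the value on a parameter, are
restricted only by computability. The results on values hold even for coercive
payoffs. They do not depend on the convention about undefined expectations,
because the same lower and upper values arise when both players use finitely
supported strategies.

The closest earlier results deal with compact decision sets, where a continuous
payoff always admits a solution. Polynomial games then have finitely supported
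solutions; see Dresher, Karlin, and Shapley~\cite{DKS} and Stein et
al.~\cite{SOP}. Rational games on the square may have transcendental values,
and their optimal strategies may be singular; see Glicksberg and
Gross~\cite{GG} and Gross~\cite{Gross}. Bolte et al.~\cite{BGV} showed that the
value of a semialgebraic family of games need not be semialgebraic. For
win-lose games on arbitrary sets, Holzman~\cite{Hol} characterized the games
all of whose subgames have values. The classical undecidable games, surveyed in
\cite[Section~14]{Poonen}, have discrete alternating moves. In our games the
decisions are real vectors, and every first-order statement about pure
strategies is decidable by Tarski's theorem~\cite{Tarski}. Undecidability is
caused by mixing.

The proofs use several known devices: the coding of counter programs by one
register (Minsky~\cite{Minsky}), occupation measures, the penalty
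$\sin^2\pi\xi$ for nonintegrality (Richardson~\cite{Rich}), rational kernels
that enforce identities between measures (as in \cite{GG,Gross}), and the
simulation of one coin by another (Keane and O'Brien~\cite{KO}). The central
new step is Proposition~\ref{prop:game}. It builds a game in which a player
announces a bound on the loss and may pass the duty to justify it to larger and
larger decisions. A compactly supported strategy must eventually justify the
bound by exhibiting a computation. A strategy with unbounded support may
postpone this forever, as in the two-envelope paradox~\cite{Nal}.

Section~\ref{sec:2} recalls the model, and Section~\ref{sec:3} states the
results. Section~\ref{sec:4} illustrates the difference between polynomial and
rational payoffs in dimension one. The proofs are collected in
Section~\ref{sec:5}.

\section{Definitions and Preliminary Results}\label{sec:2}

Let $\R_+=[0,+\infty)$ and $c^\pm=\max\{\pm c,0\}$. The set $\P(S)$ of Borel
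probability measures on a metric space $S$ carries the topology of weak
convergence.

\begin{definition}\label{def:game}
(Game; \cite[Definition~2.1]{FKZ}). A \emph{game} $\{\A,\B,c\}$ consists of
nonempty Borel subsets $\A,\B$ of Polish spaces and a Borel function
$c:\A\times\B\to\R$ such that
\begin{equation}\label{eq:bdd}
\inf_{a\in\A}c(a,b)>-\infty\ \text{ for all }b\in\B,\qquad
\sup_{b\in\B}c(a,b)<+\infty\ \text{ for all }a\in\A.
\end{equation}
\end{definition}

Player~I chooses $a$ and pays $c(a,b)$ to Player~II, who chooses $b$. For
strategies $\mu\in\P(\A)$ and $\nu\in\P(\B)$, the expected payoff
$\hc(\mu,\nu)=\int c\,d(\mu\otimes\nu)$ is defined if $c^+$ or $c^-$ is
integrable. A strategy is \emph{sensible} if this is so against every strategy
of the opponent. By \eqref{eq:bdd}, finitely supported strategies are sensible.
Put
\[
\hc^\sharp(\mu)=\sup_{b\in\B}\hc(\mu,b),\quad
\hc^\flat(\nu)=\inf_{a\in\A}\hc(a,\nu),\quad
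v^\sharp=\inf_{\mu\text{ sensible}}\hc^\sharp(\mu),\quad
v^\flat=\sup_{\nu\text{ sensible}}\hc^\flat(\nu).
\]
If $\mu$ or $\nu$ is sensible, then $\hc(\mu,\nu)$ equals both iterated
integrals, so $\hc^\flat(\nu)\le\hc(\mu,\nu)\le\hc^\sharp(\mu)$. Hence the
\emph{lower and upper values} satisfy $-\infty<v^\flat\le v^\sharp<+\infty$,
and
\begin{equation}\label{eq:weak}
v^\flat\le\hc^\sharp(\mu)\quad\text{and}\quad\hc^\flat(\nu)\le v^\sharp
\qquad\text{for all }\mu\in\P(\A),\ \nu\in\P(\B),
\end{equation}
whether or not $\mu$ and $\nu$ are sensible. The game has a \emph{value} if
$v^\flat=v^\sharp$. A \emph{solution} is a pair of sensible strategies with
$\hc^\sharp(\mu)\le\hc^\flat(\nu)$. This is equivalent to the saddle point
property in \cite[Definition~2.12]{FKZ}.

A function is \emph{inf-compact} if all its sublevel sets are compact. For
continuous payoffs, \cite[Assumption~2.6]{FKZ} takes the following form.

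\begin{Assumption}\label{as:main}
(Inf/sup-compactness). The function $c$ is continuous, and there are
$a_0\in\A$ and $b_0\in\B$ such that $c(\cdot,b_0)$ and $-c(a_0,\cdot)$ are
inf-compact.
\end{Assumption}

Define $v_n^\sharp$ and $v_n^\flat$ in the same way as $v^\sharp$ and
$v^\flat$, using only strategies with at most $n$ points in their supports.

\begin{lemma}\label{lem:known}
{\rm(a) (\cite[Theorem~18]{OSCG}, \cite[Theorem~2.7(a)]{FKZ}, applied to both
players).} Under Assumption~\ref{as:main}, $v_n^\flat\uparrow v^\flat$ and
$v_n^\sharp\downarrow v^\sharp$.

{\rm(b) (\cite[Lemma~5.1 and the proof of Lemma~5.2]{FKZ}).} A strategy $\mu$
with $\hc^\sharp(\mu)<+\infty$ is sensible if and only if
$\sup_b\int c^+(a,b)\mu(da)<+\infty$. The symmetric statement holds for
Player~II.

{\rm(c) (Richter~\cite{Richter}).} If $n$ functions are integrable with respect
to a probability measure, then some probability measure supported by at most
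$n+1$ points gives them the same integrals.
\end{lemma}

A payoff on $\R^d_+\times\R^d_+$ is \emph{rational} if it is a quotient of two
polynomials whose denominator has no zeros on this set. It is \emph{coercive}
if $c(a,b)\to+\infty$ as $|a|\to\infty$, uniformly for $b$ in compact sets, and
$c(a,b)\to-\infty$ as $|b|\to\infty$, uniformly for $a$ in compact sets. For
continuous payoffs, coercivity is the $\mathbb K$-inf/sup-compactness used in
\cite[Theorem~20]{OSCG}, and it implies \eqref{eq:bdd} and
Assumption~\ref{as:main}.

\begin{definition}
The class $\cR_d$ consists of the rational payoffs on $\R^d_+\times\R^d_+$ that
have integer coefficients and satisfy \eqref{eq:bdd} and
Assumption~\ref{as:main}. The class $\cC_d\subset\cR_d$ consists of its
coercive members.
\end{definition}

A payoff is given to an algorithm by the coefficients of its numerator and
denominator. By Tarski's theorem, the truth of a first-order sentence about the
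ordered field $\R$ is decidable. In particular, membership in $\cR_d$ and in
$\cC_d$ is decidable. Observe also that $v_n^\flat$ and $v_n^\sharp$ are
defined by first-order formulas that can be written down from $c$ and $n$.

A set of integers is $\Pi^0_2$ if it has the form
$\{e:\forall m\,\exists n\ \Psi(e,m,n)\}$ with a decidable relation $\Psi$, and
it is $\Sigma^0_2$ if its complement is $\Pi^0_2$. Completeness refers to
computable many-one reductions. If $W_e$ is the set enumerated by the $e$th
program, then $\{e:W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete and its
complement is $\Sigma^0_2$-complete; see Soare~\cite[Chapter~IV]{Soare}. A real
number is \emph{lower (upper) semicomputable} if it is the limit of a
computable nondecreasing (nonincreasing) sequence of rational numbers. It is
\emph{computable} if it has both properties. A function $f:[0,1]\to\R$ is
\emph{computable} if an algorithm finds, for each $n$, a polynomial with
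rational coefficients that is uniformly within $2^{-n}$ of $f$.

\section{Main Results and Discussion}\label{sec:3}

We begin with the positive result. A payoff is \emph{separable} if it is a
finite sum of products of a function of $a$ and a function of $b$.

\begin{theorem}\label{th:poly}
{\rm(Polynomial payoffs).} {\rm(a)} Every game in the sense of
Definition~\ref{def:game} with a separable payoff has a value.

{\rm(b)} If $c\in\cR_d$ is a polynomial, then the value is an algebraic number,
and there is a solution in finitely supported strategies.
\end{theorem}

The following theorem is the main result of this paper.

\begin{theorem}\label{th:undec}
{\rm(Undecidability of the existence of a value and of a solution).} Let
$d\ge3$.
\begin{itemize}
\item[\rm(a)] The set of $c\in\cR_d$ for which the game has a value is
$\Pi^0_2$-complete. The same is true for the set of $c\in\cC_d$ for which
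$c(a,b)=-c(b,a)$ and the game has a value.
\item[\rm(b)] The set of $c\in\cR_d$ for which the game has a solution is
$\Sigma^0_2$-complete. The reduction can be chosen so that all the games it
produces have the value $0$.
\end{itemize}
\end{theorem}

Thus no algorithm lists all the games in $\cR_d$ that have a value, or all
those that have none, and the same holds for solutions. Any collection of
sufficient conditions whose validity can be confirmed by a finite computation
misses some games. This applies, for example, to the condition that the
existence of a value is provable in a fixed sound, recursively axiomatized
theory.

\begin{theorem}\label{th:values}
{\rm(Possible lower and upper values).} Let $d\ge3$. The following statements
are equivalent for real numbers $\alpha$ and $\beta$:
\begin{itemize}
\item[\rm(i)] $v^\flat=\alpha$ and $v^\sharp=\beta$ for some $c\in\cR_d$;
\item[\rm(ii)] $v^\flat=\alpha$ and $v^\sharp=\beta$ for some $c\in\cC_d$;
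\item[\rm(iii)] $\alpha$ is lower semicomputable, $\beta$ is upper
semicomputable, and $\alpha\le\beta$.
\end{itemize}
In particular, a real number is the value of a game from $\cR_d$, or from
$\cC_d$, if and only if it is computable.
\end{theorem}

Noncompactness is essential here. A rational payoff without poles on a product
of cubes is Lipschitz. If its coefficients are integers, discretization and
linear programming approximate the value within $2^{-n}$ in time $2^{O(n)}$.
Some computable numbers cannot be approximated so quickly.

\begin{theorem}\label{th:pencil}
{\rm(Possible value functions).} Let $d\ge3$. A function $f:[0,1]\to\R$ is
computable if and only if there are $c_0,c_1\in\cC_d$ such that, for every
$t\in[0,1]$, the game with the payoff $(1-t)c_0+tc_1$ has the value $f(t)$.
\end{theorem}

For comparison, the value functions of matrix games with entries polynomial in
a parameter are the continuous piecewise rational functions; see
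Ashkenazi-Golan et al.~\cite{ASZ}. For continuous payoffs on compact sets, the
value of $(1-t)c_0+tc_1$ is Lipschitz in $t$. In Theorem~\ref{th:pencil} it may
be nowhere differentiable. It may also equal $t\sin(1/t)$, which is not
definable in any o-minimal structure. This does not answer the definability
question of \cite{BGV}, which is posed for compact decision sets.

\begin{remark}
Our proofs of Theorems~\ref{th:undec}--\ref{th:pencil} do not cover $d=1,2$.
We also do not prove Theorem~\ref{th:undec}(b) for the smaller class $\cC_d$.
\end{remark}

All four theorems are proved in Section~\ref{sec:5}.

\section{Games in Which Each Player Names One Number}\label{sec:4}

The number guessing game of \cite[Section~4]{FKZ} has the payoff
$\varphi(a-b)$ on $\R_+\times\R_+$. The next statement, proved in
Subsection~\ref{sub:poly}, extends the existence of a solution in
\cite[Proposition~4.4(a)]{FKZ} to all polynomials in two variables.

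\begin{proposition}\label{prop:one}
If $\A=\B=\R_+$ and $c$ is a polynomial satisfying \eqref{eq:bdd}, then the
game has a solution in finitely supported strategies.
\end{proposition}

For rational payoffs even a value may fail to exist.

\begin{example}\label{ex:cauchy}
After a shift of the variables we may take $\A=\B=[1,+\infty)$. Let
\[
c(a,b)=a-b+8\,\frac{x-y}{(x+y)^3},\qquad x=a^{-2},\quad y=b^{-2}.
\]
The fraction is the textbook example of unequal iterated integrals. Its
absolute value is at most $\min\{a,b\}^4$, so $c$ is coercive. Let $\mu$ make
$x$ uniform on $(0,1)$. Since $(x-y)/(x+y)^3$ is the derivative of
$-x/(x+y)^2$ in $x$,
\[
\hc(\mu,b)=2-b-\frac{8}{(1+y)^2}\le-1,\qquad b\ge1.
\]
By antisymmetry, the same strategy gives Player~II the guarantee
$\hc^\flat(\mu)\ge1$. By \eqref{eq:weak}, $v^\flat\le-1<1\le v^\sharp$. In
particular, the inequality $\hc^\flat(\nu)\le\hc^\sharp(\mu)$ can fail when
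$\hc(\mu,\nu)$ is undefined. This settles a point left open in
\cite[Section~2]{FKZ}.
\end{example}

\section{Proofs}\label{sec:5}

Subsection~\ref{sub:poly} treats polynomial payoffs.
Subsection~\ref{sub:game} introduces certificate systems and converts them into
games, and Subsection~\ref{sub:mach} converts programs into certificate
systems. Subsection~\ref{sub:end} combines the two constructions.

\subsection{Proofs of Theorem~\ref{th:poly} and
Proposition~\ref{prop:one}}\label{sub:poly}

Let $c$ be separable. The set of functions $Y=\{c(a,\cdot):a\in\A\}$ spans a
space $V$ of finite dimension $n$, and we may assume $n\ge1$. Choose
$b_1,\dots,b_n$ such that the evaluations $\varphi\mapsto\varphi(b_i)$ are
coordinates on $V$. Let $X$ be the convex hull of $Y$. By \eqref{eq:bdd}, every
evaluation is bounded below on the closure $\overline X$, and every function in
$X$ is bounded above on $\B$.

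For a finite set $B_0\subset\B$ containing $b_1,\dots,b_n$, the separation
theorem in $\R^{B_0}$ gives
\[
\inf_{\varphi\in X}\max_{b\in B_0}\varphi(b)
=\max_{\nu\in\P(B_0)}\hc^\flat(\nu)\le v^\flat .
\]
Hence the compact sets
$\{\varphi\in\overline X:\varphi\le v^\flat+\varepsilon\text{ on }B_0\}$,
indexed by $B_0$ and $\varepsilon>0$, have the finite intersection property.
So some $\bar\varphi\in\overline X$ satisfies $\bar\varphi\le v^\flat$ on $\B$.
Take $\varphi_0$ in the relative interior of $X$. For $0<\varepsilon\le1$ the
function $(1-\varepsilon)\bar\varphi+\varepsilon\varphi_0$ belongs to $X$, and
by Carath\'eodory's theorem it is a mixture of at most $n+1$ points of $Y$.
Thus $v^\sharp_{n+1}\le(1-\varepsilon)v^\flat+\varepsilon\sup_\B\varphi_0$.
Letting $\varepsilon\to0$ gives $v^\sharp_{n+1}=v^\sharp=v^\flat$. This proves
Theorem~\ref{th:poly}(a). In case (b) the number $v^\sharp_{n+1}$ is
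first-order definable without parameters, so it is algebraic.

In the settings of Theorem~\ref{th:poly}(b) and Proposition~\ref{prop:one}, the
set $Y$ is closed. Indeed, the continuous map $a\mapsto c(a,\cdot)\in V$ is
proper if $c(\cdot,b_0)$ is inf-compact, and a polynomial map of one variable
is proper or constant. Write $\bar\varphi$ as the limit of the barycenters of
finitely supported measures $\lambda_k\in\P(Y)$. The coordinates are bounded
below on $Y$ and have bounded means, so this sequence is tight. A limit point
$\lambda\in\P(Y)$ satisfies
$\int\varphi(b)\lambda(d\varphi)\le\bar\varphi(b)\le v^\flat$ for all $b$,
because evaluations are continuous and bounded below on $Y$.
Lemma~\ref{lem:known}(c), applied to the coordinates, yields a finitely
supported $\mu$ with $\hc^\sharp(\mu)\le v^\flat$. The same argument applies to
Player~II. \qed

\subsection{From Certificate Systems to Games}\label{sub:game}

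From now on, a measure in place of an argument of a function denotes
integration in that argument.

\begin{definition}\label{def:sys}
A \emph{certificate system} consists of a set $P=[0,1]\times J$, where $J$ is a
finite set of labels, and of functions $g(\ell,p)$ and $T(\ell,p,q)$ of
$\ell\ge1$ and $p,q\in P$. For fixed labels these functions must be rational,
with denominators that do not vanish on their domains. In addition,
$|g|+|T|=O(\ell^3)$ uniformly in $p$ and $q$.

A \emph{certificate of level} $\ell$ is a measure $\sigma\in\P(P)$ such that
$T(\ell,\sigma,q)=0$ for all \emph{tests} $q\in P$. Its \emph{cost} is
$g(\ell,\sigma)$. The system \emph{represents} a number $\beta\in[-1,1]$ if
\begin{itemize}
\item[(S1)] there is $\tau\in\P(P)$ such that
$g(\ell,p)+T(\ell,p,\tau)\ge\beta$ for all $\ell$ and $p$;
\item[(S2)] for every $\varepsilon>0$ and all sufficiently large $\ell$ there
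is a certificate of level $\ell$ with cost at most $\beta+\varepsilon$.
\end{itemize}
\end{definition}

By (S1), every certificate costs at least $\beta$. The zero system $g=T=0$
represents $0$. By passing to products of label sets, we may use different
labels for $p$ and $q$, and we may assume that two given systems have the same
set $P$.

\begin{proposition}\label{prop:game}
Let $d\ge3$.

{\rm(a)} Let the systems $(g,T)$ and $(g',T')$ represent $\beta$ and $\beta'$,
where $\beta+\beta'\ge0$. Then there is a coercive rational payoff on
$\R_+^d\times\R_+^d$ with $v^\flat=-\beta'$ and $v^\sharp=\beta$. This payoff
depends affinely on $(T,T')$, and it is antisymmetric if the two systems
coincide.

{\rm(b)} Let $(g,T)$ represent $0$, and let $g\ge0$. Then there is a rational
payoff on $\R_+^d\times\R_+^d$ that satisfies \eqref{eq:bdd} and
Assumption~\ref{as:main} and has the value $0$. If there is a certificate of
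cost $0$ and level $\ell\ge2$, then the game has a solution. If the game has a
solution, then there is a certificate of cost $0$.

If the coefficients of the systems are rational numbers, then these payoffs
belong to $\cC_d$ and $\cR_d$ respectively and can be computed from the
systems.
\end{proposition}

Coercivity will come from the following function. Subscripts $1$ and $2$ on a
function of two variables denote partial derivatives.

\begin{lemma}\label{lem:E}
Write $x=\ell^{-2}$ and $y=\ell'^{\,-2}$ for $\ell,\ell'\ge1$. There is a
function $E(x,y)=-E(y,x)$, rational in $(\ell,\ell')$ with integer coefficients
and without poles, such that:
\begin{itemize}
\item[\rm(i)] $E(x,y)-\ell/2$ is bounded on every set where $\ell'$ is bounded;
\item[\rm(ii)] $E(x,y)\le6\ell^6$;
\item[\rm(iii)] $\int_\delta^1E(x,y)\,dx\le2(1-\delta)\delta^{1/4}$ for all
$\delta\in[0,1)$ and $y\in(0,1]$.
\end{itemize}
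\end{lemma}

\begin{proof}
Let $G(x,y)=x^2\sqrt y/(x^2+\sqrt y)$. Then $0\le G\le x^2$, and
\[
G_1=\frac{2xy}{(x^2+\sqrt y)^2}\le2,\qquad
G_2=\frac{x^4}{2\sqrt y\,(x^2+\sqrt y)^2}\le\frac1{2\sqrt y},\qquad
G_{12}=\frac{2x^3}{(x^2+\sqrt y)^3}\le\frac2{x^3}.
\]
Put $R(x,y)=(1-x)(1-y)\{G(x,y)-G(y,x)\}$ and $E=R_{12}$. Then
$E(x,y)=B(x,y)-B(y,x)$, where
\[
B=G-(1-x)G_1-(1-y)G_2+(1-x)(1-y)G_{12}.
\]
If $y$ is bounded away from $0$, then all the terms of $E$ are bounded, except
for $(1-x)G_2(y,x)=\ell/2+O(1)$. This proves (i). Omitting the nonpositive
terms gives $E\le1+2\ell^6+2+\ell/2$, which proves (ii). For $\delta>0$,
\[
\int_\delta^1E(x,y)\,dx=-R_2(\delta,y)
\le(1-\delta)\{G(\delta,y)+G_1(y,\delta)\}.
\]
Here $G(\delta,y)\le\delta^2$ and
$G_1(y,\delta)\le2y\sqrt\delta/(y^2+\sqrt\delta)\le\delta^{1/4}$. The case
$\delta=0$ follows by a limit, since $E(\cdot,y)$ is integrable by (i).
\end{proof}

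\begin{proof}[Proof of Proposition~\ref{prop:game}]
In case (b), let $(g',T')$ be the zero system and $\beta=\beta'=0$. Let $\tau'$
be the measure from (S1) for $(g',T')$. We first define a game on an auxiliary
set and then transfer it to $\R^d_+$.

\emph{Step 1. An auxiliary payoff.} An auxiliary decision of Player~I is a
tuple
\[
a=(\ell,p,u,z,F,s,\kappa),\qquad
\ell\ge1,\quad p\in P,\quad u,z\in[-2,2],\quad F\in[-2,2]^3,\quad
s,\kappa\in[0,1].
\]
We call $\ell$ its \emph{level}. An auxiliary decision $b$ of Player~II has the
same components, written with primes. Informally, $u$ is the announced loss,
$F$ carries this announcement to higher levels, and $s$ is the stake placed on
a certificate. The point $p$ serves as a part of a certificate or as a test of
the opponent's certificate. The components $z$ and $F_3$ are the weights of
this test. The component $\kappa$ is used only in case (b).

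Put $x=\ell^{-2}$, $y=\ell'^{\,-2}$, $U=(1,u,z)$, and $U'=(1,u',z')$. For
$V,W\in\R^3$ let $[V,W]=V_1W_2+V_2W_1$. The function
\[
h(x,y)=\frac{y^5}{x^5+y^5}
\]
is smooth on $[0,1]^2\setminus\{(0,0)\}$ and satisfies $h(x,y)+h(y,x)=1$ and
$h(0,y)=1$. Define $\R^3$-valued functions of $r\in[0,1]$ by
\[
\Phi_a(r)=h(1,r)U-h_1(x,r)F,\qquad \Phi_b(r)=h(1,r)U'-h_1(y,r)F'.
\]
Both vanish at $r=0$. With $\dot\Phi=d\Phi/dr$, let
\begin{align*}
L(a,b)&=u+[F,\dot\Phi_b(x)]-[U,\Phi_b(1)],\\
M(a,b)&=s\,\ell^7\;\Phi_b(x)\cdot\bigl(g(\ell,p),\,1,\,T(\ell,p,p')\bigr),\\
M'(b,a)&=s'\ell'^{\,7}\;\Phi_a(y)\cdot
\bigl(g'(\ell',p'),\,1,\,T'(\ell',p',p)\bigr),\\
k(a,b)&=L(a,b)+M(a,b)-M'(b,a).
\end{align*}
Differentiating $h(x,y)+h(y,x)=1$ gives $h_2(1,x)=-h_1(x,1)$ and
$h_{12}(y,x)=-h_{12}(x,y)$. Since $h(1,1)=1/2$ and $[U,U']=u+u'$, we obtain
\begin{equation}\label{eq:L}
L(a,b)=\frac{u-u'}2-h_1(x,1)[F,U']+h_1(y,1)[F',U]+h_{12}(x,y)[F,F']=-L(b,a).
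\end{equation}
Thus exchanging the players and the two systems changes the sign of $k$. Every
statement below about Player~I therefore has a counterpart for Player~II.

The function $k$ is bounded on every set where one of the two levels is
bounded. Indeed, let $y$ be bounded away from $0$. Then $L$ and $M'$ are
bounded because $h$ is smooth away from the origin. Furthermore,
\[
\Phi_b(x)=\frac{x^5}{1+x^5}\,U'+\frac{5x^5y^4}{(x^5+y^5)^2}\,F'=O(\ell^{-10}),
\]
so $M$ is bounded by the growth condition in Definition~\ref{def:sys}.

\emph{Step 2. Strategies with unbounded level.} Fix $u,z\in[-1,1]$,
$x_0\in[0,1)$, and $\vartheta\in\P(P)$. Let the strategy $\mu$ use these $u$
and $z$, choose $x$ uniformly from $(0,1)$, choose $p$ independently with the
law $\vartheta$, and set
\[
s=\kappa=0,\qquad F=\bigl(1,\,u,\,z\,\mathbf 1\{x>x_0\}\bigr).
\]
Fix $b$. We have $M=0$, and the mean of $L$ is
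$u+[U,\Phi_b(1)-\Phi_b(0)]-[U,\Phi_b(1)]=u$. The mean of $\Phi_a(y)$ is
$(1,u,zh(x_0,y))$. Consequently,
\begin{equation}\label{eq:inf}
k(\mu,b)=u-s'\ell'^{\,7}
\bigl\{g'(\ell',p')+u+z\,h(x_0,y)\,T'(\ell',p',\vartheta)\bigr\}.
\end{equation}
Denote by $\mu_\infty$ the strategy with $u=-\beta'$, $z=1$, $x_0=0$, and
$\vartheta=\tau'$. By (S1),
\begin{equation}\label{eq:inf2}
k(\mu_\infty,b)\le-\beta'\qquad\text{for all }b.
\end{equation}

\emph{Step 3. Strategies with bounded level.} Let $\sigma$ be a certificate for
$(g,T)$ of level $\ell_0\ge2$ and cost $u\in[\beta,2]$. Put $x_0=\ell_0^{-2}$,
$\lambda=\ell_0^{-7}$, and $\bar U=(1,u,1)$. The strategy $\mu_\sigma$ always
uses this $u$ and $\kappa=0$. With probability $\lambda$ it chooses
\[
\ell=\ell_0,\qquad p\sim\sigma,\qquad s=1,\qquad z=0,\qquad F=0.
\]
With probability $1-\lambda$ it chooses $x$ uniformly from $(x_0,1)$ and,
independently,
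\[
p\sim\tau',\qquad s=0,\qquad z=\frac1{1-\lambda},\qquad
F=\frac{1-x_0}{1-\lambda}\,\bar U.
\]
These choices are feasible because $\lambda\le x_0\le1/4$. Fix $b$. The mean of
$L$ is
\[
u+[\bar U,\Phi_b(1)-\Phi_b(x_0)]-[\bar U,\Phi_b(1)]=u-[\bar U,\Phi_b(x_0)].
\]
Since $\sigma$ is a certificate of cost $u$, the mean of $M$ is
$\Phi_b(x_0)\cdot(u,1,0)=[\bar U,\Phi_b(x_0)]$. The mean of $\Phi_a(y)$ is
$h(x_0,y)\bar U$. The third component of $\Phi_a(y)$ vanishes in the first
branch of the strategy, and in the second branch it is independent of
$p\sim\tau'$. Therefore
\begin{equation}\label{eq:fin}
k(\mu_\sigma,b)=u-s'\ell'^{\,7}h(x_0,y)
\bigl\{g'(\ell',p')+u+T'(\ell',p',\tau')\bigr\}\le u,
\end{equation}
because the expression in braces is at least $\beta'+\beta\ge0$.

\emph{Step 4. Transfer to $\R^d_+$.} Define the auxiliary payoff by
\[
c=k+E(x,y)\ \text{ in case (a)},\qquad
c=k+\kappa'(\ell-3)-\kappa(\ell'-3)\ \text{ in case (b)}.
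\]
When the other arguments are fixed, $c$ is affine in the point
$(u,z,F,s,\kappa)$ of the box $[-2,2]^5\times[0,1]^2$. Replacing this point by
a random vertex of the box with the same mean does not change the expected
payoff against any decision. Write $p=(\theta,j)$, and number the pairs
consisting of a label $j$ and a vertex by $n=1,\dots,N$. The corresponding
auxiliary decisions are triples $(\ell,\theta,n)$. The rational functions
\[
w_n(\zeta)=\frac{\prod_{m\ne n}(N\zeta-m)^2}
{\sum_{i=1}^N\prod_{m\ne i}(N\zeta-m)^2},\qquad n=1,\dots,N,
\]
where $m$ ranges over $1,\dots,N$, have no real poles, are nonnegative, sum to
$1$, and satisfy $w_n(n/N)=1$. For $(a_1,\dots,a_d)\in\R_+^d$ let
$S=a_1+\dots+a_d$ and
\[
\ell=1+(S-1)^2,\qquad
\theta=\chi\Bigl(\frac{4a_1}{1+S}\Bigr),\qquad
\zeta=\chi\Bigl(\frac{4a_2}{1+S}\Bigr),\qquad\text{where }
\chi(r)=\frac{2r}{1+r^2}.
\]
This is a proper map of $\R^d_+$ onto $[1,\infty)\times[0,1]^2$. It has a
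continuous right inverse: take $S=1+\sqrt{\ell-1}$, find
$a_1,a_2\le(1+S)/4$ by inverting $\chi$ on $[0,1]$, put $a_3=S-a_1-a_2\ge0$,
and set the remaining coordinates to $0$.

We regard a point of $\R_+^d$ as the lottery that selects $(\ell,\theta,n)$
with probability $w_n(\zeta)$. The payoff on $\R_+^d\times\R_+^d$, again
denoted by $c$, is the expected auxiliary payoff of two independent lotteries.
It is rational and is given by an explicit formula. This gives the assertions
on computability, on affine dependence, and, by \eqref{eq:L}, on antisymmetry.

By Step~1 and Lemma~\ref{lem:E}(i), the payoff is coercive in case (a). In case
(b), Assumption~\ref{as:main} holds for $a_0$ and $b_0$ selecting $\kappa=1$
and $\kappa'=1$. In both cases $c$ is bounded above when $a$ ranges over a
compact set, and it is bounded below when $b$ does. Hence \eqref{eq:bdd} holds,
and compactly supported strategies are sensible.

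Using random vertices and the right inverse, we lift each auxiliary strategy to
$\R_+^d$ and keep its name. Its expected payoff against every auxiliary
decision is unchanged, so its guarantee is preserved. The lift of $\mu_\sigma$
has compact support.

\emph{Step 5. Case (a).} By \eqref{eq:inf2}, \eqref{eq:fin}, and
Lemma~\ref{lem:E}(ii,iii),
\[
\hc^\sharp(\mu_\infty)\le-\beta',\qquad
\hc^\sharp(\mu_\sigma)\le u+2\ell_0^{-1/2}+6\ell_0^{-1}.
\]
The first inequality and \eqref{eq:weak} give $v^\flat\le-\beta'$. Since
$\mu_\sigma$ is sensible, the second inequality and (S2) give
$v^\sharp\le\beta$. Exchanging the players gives $-v^\sharp\le-\beta$ and
$-v^\flat\le\beta'$. This proves (a).

\emph{Step 6. Case (b).} Under $\mu_\sigma$ we have $\kappa=0$, and the mean of
$\ell$ is at most $2+\lambda\ell_0\le3$. Thus $\hc^\sharp(\mu_\sigma)\le u$ by
\eqref{eq:fin}, and $v^\sharp\le0$ by (S2). The zero system has certificates of
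cost $0$ at every level, so Player~II has a sensible strategy that guarantees
$0$. Hence the value is $0$. If $\sigma$ has cost $0$, then this strategy and
$\mu_\sigma$ form a solution.

Conversely, suppose that a solution exists. Then there is a sensible
$\mu\in\P(\R^d_+)$ with $\hc^\sharp(\mu)\le0$. It generates a random auxiliary
decision. Let $\rho$ be the law of $x$, and fix a regular conditional
distribution given $x$. Denote the conditional means of $s\ell^7$,
$s\ell^7g(\ell,p)$, and $s\ell^7T(\ell,p,q)$ by $\bar s(x)$, $\bar g(x)$, and
$\bar T_q(x)$. They are finite, and $\bar T_q(x)$ is continuous in $q$.

Let $\nu$ be the strategy of Player~II from Step~2 with parameters
$u,z\in[-1,1]$, $x_0\in[0,1)$, and $\vartheta=\delta_q$. Under $\nu$ we have
$\kappa'=0$, and the mean of $\ell'$ is $2$. So $\hc(a,\nu)\ge k(a,\nu)$ for
every auxiliary decision $a$. Since $\mu$ is sensible, $\hc(\mu,\nu)$ is
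defined and nonpositive. The counterpart of \eqref{eq:inf} for Player~II now
gives
\begin{equation}\label{eq:test}
\int\bigl\{u(\bar s(x)-1)+\bar g(x)+z\,h(x_0,x)\bar T_q(x)\bigr\}\rho(dx)\le0,
\end{equation}
and the positive part of the integrand is integrable.

Taking $u=z=0$ gives $\bar g=0$ almost everywhere, because $g\ge0$. Taking
$u=-1$ and $z=0$ gives $\rho\{\bar s>0\}>0$. Take $u=0$ and $z=\pm1$. For
$x_0=0$ we find that $\bar T_q$ is integrable, and then
\[
\int\frac{x^5\,\bar T_q(x)}{x^5+x_0^5}\,\rho(dx)=0,\qquad 0<x_0<1.
\]
A finite signed measure $m$ on $\R_+$ is zero if its Stieltjes transform
$\int(\xi+r)^{-1}m(d\xi)$ vanishes on an interval of positive $r$;
see~\cite[Chapter~VIII]{Widder}. Hence $\bar T_q=0$ almost everywhere. Choose
$x$ such that $\bar s(x)>0$, $\bar g(x)=0$, and $\bar T_q(x)=0$ for all $q$ in
a countable dense subset of $P$. By continuity, the last equality holds for all
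$q$. The conditional law of $p$ given $x$, weighted by $s\ell^7/\bar s(x)$, is
a certificate of level $x^{-1/2}$ and cost $0$.
\end{proof}

\subsection{From Programs to Certificate Systems}\label{sub:mach}

A \emph{machine} has a finite set of states $I$, an initial state $i_0$, a
halting state $i_\infty$, and an integer modulus $D\ge1$. A configuration
consists of a state and a nonnegative integer, called the register. For each
$i\ne i_\infty$ and $r\in\{0,\dots,D-1\}$ there is an instruction
\begin{equation}\label{eq:instr}
(i,Dn+r)\longrightarrow
\begin{cases}
(i_1,D_1n+r_1)&\text{with probability }\gamma,\\
(i_2,D_2n+r_2)&\text{with probability }1-\gamma,
\end{cases}
\qquad n=0,1,\dots .
\end{equation}
The states $i_1,i_2$, the integers $D_1,D_2\ge1$ and $r_1,r_2\ge0$, and
$\gamma\in\{1/2,t\}$ depend on $(i,r)$. Here $t\in[0,1]$ is a parameter. It
equals $1/2$ except in the proof of Theorem~\ref{th:pencil}. The machine starts
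at $o=(i_0,1)$. Let $H\le\infty$ be its halting time and $Z_n$ its register at
time $n$.

Every algorithm that tosses fair coins and coins with bias $t$ can be converted
effectively into a machine with the same halting probability. Indeed, it can be
written as a program that increments, tests, and decrements finitely many
counters~\cite{Minsky}. Store the counters as the exponents of distinct primes
in the register, and let $D$ be the product of these primes. The residue $r$
then shows which counters are zero, and multiplication or division by one of
the primes has the form \eqref{eq:instr}.

Add a symbol $*$ to $I$. We define finitely many \emph{moves} $j$. Each assigns
to a real number $\xi\ge0$ a signed measure $\Delta_j(\xi)$ on
$(I\cup\{*\})\times\R_+$:
\[
\begin{array}{ll}
\text{step, for each instruction \eqref{eq:instr}:}&
\gamma\delta_{(i_1,D_1\xi+r_1)}+(1-\gamma)\delta_{(i_2,D_2\xi+r_2)}
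-\delta_{(i,D\xi+r)}+\delta_{(*,\xi)};\\[2pt]
\text{stop, for each }i\in I:&-\delta_{(i,\xi)};\\[2pt]
\text{count:}&\delta_{(*,\xi)}-\delta_{(*,\xi+1)};\\[2pt]
\text{erase:}&-\delta_{(*,0)};\\[2pt]
\text{idle:}&0.
\end{array}
\]
Put $g_j=1$ if $j$ is a stop at a state $i\ne i_\infty$, and $g_j=0$ otherwise.
A \emph{flow} is a finite nonnegative measure $m$ on the pairs $(\xi,j)$ such
that
\begin{equation}\label{eq:flow}
\delta_o+\int\Delta_j(\xi)\,dm=0.
\end{equation}
Its \emph{cost} is $\int g_j\,dm$, and $\|m\|$ denotes its total mass.

\begin{lemma}\label{lem:flow}
{\rm(a)} For each $N$ there is a finitely supported flow of cost
$\Pr\{H>N\}$.

{\rm(b)} If $\Ex\sum_{n<H}(1+Z_n)<\infty$, then there is a flow of cost $0$.

{\rm(c)} If there is a flow of cost $0$, then $\Ex H<\infty$.
\end{lemma}

\begin{proof}
(a) Run the machine until time $\min\{H,N\}$. Record each transition from
$(i,Dn+r)$ as a step with $\xi=n$, followed by counts with $\xi=n-1,\dots,0$
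and by one erase with $\xi=0$. Record the final configuration as a stop. The
signed measures of the recorded moves add up to $-\delta_o$. The expected
counting measure of the record is the required flow.

(b) Use the same record until time $H$, which is almost surely finite. The
transition at time $n$ contributes at most $Z_n+2$ moves, so the expected
counting measure is finite.

(c) Apply \eqref{eq:flow} to the function that equals $\sin^2\pi\xi$ at
$(*,\xi)$ and vanishes elsewhere. Only steps contribute, and hence $\xi$ is an
integer for $m$-almost every step. Next let $f$ be the expectation of
$\min\{H,N\}$ as a function of the starting configuration, extended by zero to
all other points. For a step with an integer $\xi$ we have
$\int f\,d\Delta_j(\xi)\ge-1$. The other moves of zero cost contribute $0$. Now
\eqref{eq:flow} gives $\Ex\min\{H,N\}=f(o)\le\|m\|$ for every $N$.
\end{proof}

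\begin{lemma}\label{lem:sysA}
From a machine one can compute a certificate system $(g,T)$ that represents
$\Pr\{H=\infty\}$ for every $t\in[0,1]$. The function $g$ does not depend on
$t$, the function $T$ is affine in $t$, and for rational $t$ all the
coefficients are rational numbers.
\end{lemma}

\begin{proof}
Let $p=(\theta,j)$, where $j$ is a move. Let $q=(\eta,i,\epsilon)$, where
$\eta\in[0,1]$, $i\in I\cup\{*\}$, and $\epsilon=\pm1$. For an integer $C$ to
be chosen below, put
\[
f_q(i',\xi)=\epsilon\,C\,\mathbf 1\{i'=i\}\,
\frac{1+\omega^2}{1+(\xi-\omega)^2},\qquad
\omega=\frac{2\eta-1}{\eta(1-\eta)}.
\]
After the numerator and the denominator are multiplied by $\eta^2(1-\eta)^2$,
the denominator is positive for all $\eta\in[0,1]$ and $\xi\in\R$. Moreover,
$|f_q(i',\xi)|\le2C(1+\xi^2)$. Hence
\begin{equation}\label{eq:sys}
g(\ell,p)=\ell g_j,\qquad
T(\ell,p,q)=f_q(o)+\ell\int f_q\,d\Delta_j(\xi),
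\end{equation}
with $\xi=\ell\theta$, is a certificate system.

Let $m$ be a finitely supported flow. Let $\ell$ exceed $\|m\|$ and all the
numbers $\xi$ used by $m$. Then $m/\ell$, completed to a probability measure by
the idle move, is a certificate with the same cost as $m$.
Lemma~\ref{lem:flow}(a) gives (S2).

To prove (S1), let $\phi(i,n)$ be the probability of never halting from
$(i,n)$. Let $\bar D$ be the maximum of $D$ and all the numbers $D_1,D_2$.
Using the Fej\'er kernel $\Lambda(\xi)=(\sin\pi\xi)^2/(\pi\xi)^2$, define
\[
f(i,\xi)=\sum_{n\ge0}\phi(i,n)\Lambda(\xi-n),\quad i\in I,\qquad\qquad
f(*,\xi)=2\bar D^2\sin^2\pi\xi .
\]
Since $\sum_{n\in\mathbb Z}\Lambda(\xi-n)=1$, we have $0\le f(i,\xi)\le1$ and
\begin{equation}\label{eq:flat}
|f(i,\xi)-\phi(i,n)|\le1-\Lambda(\xi-n)\le\frac{\pi^2}3(\xi-n)^2,
\qquad i\in I,\quad n=0,1,\dots .
\end{equation}
We claim that
\begin{equation}\label{eq:dual}
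g_j+\int f\,d\Delta_j(\xi)\ge0\qquad\text{for all moves $j$ and all real }
\xi\ge0.
\end{equation}
For stops this follows from $f(i,\xi)\le1$ and $f(i_\infty,\xi)=0$. For count,
erase, and idle the left side is zero. For a step, let $n$ be an integer
nearest to $\xi$. The Markov property gives
\[
\phi(i,Dn+r)=\gamma\phi(i_1,D_1n+r_1)+(1-\gamma)\phi(i_2,D_2n+r_2).
\]
By \eqref{eq:flat} and the inequality $\sin^2\pi\xi\ge4(\xi-n)^2$, the left
side of \eqref{eq:dual} is at least $(8-2\pi^2/3)\bar D^2(\xi-n)^2\ge0$.

It remains to write $f$ as a mixture of the functions $f_q$. The Cauchy density
$1/(\pi(1+\xi^2))$ has the Fourier transform $\exp(-2\pi|w|)$, and $\Lambda$
has the Fourier transform $(1-|w|)^+$. Hence $\Lambda$ is the convolution of
the Cauchy density with
\[
\psi(\omega)=2\int_0^1(1-w)\exp(2\pi w)\cos(2\pi w\omega)\,dw .
\]
Two integrations by parts show that $\psi(\omega)=O(1/(1+\omega^2))$. Put
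\[
\psi_i(\omega)=\sum_{n\ge0}\phi(i,n)\psi(\omega-n),\quad i\in I,\qquad\qquad
\psi_*(\omega)=\bar D^2\bigl(1-\exp(2\pi)\cos2\pi\omega\bigr).
\]
There is an absolute integer constant $C_0$ such that, for all
$i\in I\cup\{*\}$,
\[
|\psi_i|\le C_0\bar D^2,\qquad
f(i,\xi)=\frac1\pi\int_\R\frac{\psi_i(\omega)}{1+(\xi-\omega)^2}\,d\omega .
\]
Set $C=(|I|+1)C_0\bar D^2$. Under $\tau$, let $i$ be uniform on $I\cup\{*\}$,
let $\omega$ be independent of $i$ with the Cauchy density, and let $\epsilon$
have the conditional mean $(|I|+1)\psi_i(\omega)/C$. This determines the law of
$\eta$, since $\eta\mapsto\omega$ is a bijection of $(0,1)$ onto $\R$. Then
$\int f_q\,\tau(dq)=f$. By \eqref{eq:sys} and \eqref{eq:dual},
\[
g(\ell,p)+T(\ell,p,\tau)\ge f(o)=\Pr\{H=\infty\}.
\]
The possibly noncomputable function $\phi$ enters only the measure $\tau$ and
not the system itself.
\end{proof}

\begin{lemma}\label{lem:sysB}
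From a machine with fair coins that halts almost surely, one can compute a
certificate system with rational coefficients and with $g\ge0$ that represents
$0$. If there is a flow of cost $0$, then there are certificates of cost $0$ at
all large levels. If there is a certificate of cost $0$, then there is a flow
of cost $0$.
\end{lemma}

\begin{proof}
Use the same labels and formula \eqref{eq:sys}, now with
\[
\xi=\frac\theta{1-\theta},\qquad
f_q(i',\xi)=\frac{\epsilon\,\mathbf 1\{i'=i\}}{1+\eta+\xi}.
\]
For $D'\ge1$ and $r'\ge0$,
\[
\frac1{1+\eta+D'\xi+r'}=\frac{1-\theta}{(1+\eta+r')(1-\theta)+D'\theta}.
\]
So $T$ extends to $\theta=1$ without poles, and $T=O(\ell)$. A measure $\tau$
that is symmetric in $\epsilon$ gives (S1) with $\beta=0$. Every flow $m$, with
bounded or unbounded support, gives a certificate of the same cost at every
level $\ell\ge\max\{1,\|m\|\}$. This proves (S2), by Lemma~\ref{lem:flow}(a),
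and the first implication.

Let $\sigma$ be a certificate of level $\ell$ and cost $0$. At $\theta=1$ every
move other than erase acts in $T$ as idle, and erase and idle do not depend on
$\theta$. We may therefore assume that $\sigma\{\theta=1\}=0$. For
$m=\ell\sigma$, the left side of \eqref{eq:flow} is a finite signed measure. Its
restriction to each set $\{i\}\times\R_+$ has a Stieltjes transform that
vanishes on $[1,2]$. Thus this measure is zero, and $m$ is a flow of cost $0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:undec}, \ref{th:values}, and
\ref{th:pencil}}\label{sub:end}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
(a) By Lemma~\ref{lem:known}(a), the value exists if and only if for every $m$
there is $n$ with $v_n^\sharp-v_n^\flat<1/m$. The last inequality is decidable
by Tarski's theorem, so both sets in (a) are $\Pi^0_2$.

Given $e$, consider a machine that enumerates $W_e$ forever, except that it
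tosses a fair coin whenever a new element appears and halts on heads. It fails
to halt with probability $\beta=2^{-|W_e|}$. Apply
Proposition~\ref{prop:game}(a) to two copies of the system from
Lemma~\ref{lem:sysA}. This computes an antisymmetric $c\in\cC_d$ with
$v^\sharp=\beta=-v^\flat$. The game has a value if and only if $W_e$ is
infinite.

(b) For a positive integer $N$ and $a,b\in\R_+^d$, let $K_N(a,b)$ be the set of
pairs of strategies $(\mu,\nu)$ such that
\[
\hc(\mu,b)\le\hc(a,\nu),\qquad
\int c^+(\cdot,b)\,d\mu\le N,\qquad \int c^-(a,\cdot)\,d\nu\le N.
\]
By Lemma~\ref{lem:known}(b), a solution exists if and only if
$\bigcap_{a,b}K_N(a,b)\ne\emptyset$ for some $N$. The sets $K_N(a,b)$ are
closed by continuity of $c$ and \eqref{eq:bdd}. The set $K_N(a_0,b_0)$ is
compact by Assumption~\ref{as:main} and Prokhorov's theorem. So the
intersection is nonempty if and only if, for every $n$, any $n$ of these sets
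have a common point. By Lemma~\ref{lem:known}(c), applied to the positive and
negative parts of the payoffs, such a point can be chosen with supports of size
at most $2n+1$. For fixed $N$ and $n$, this condition is a first-order
sentence. Thus the existence of a solution is $\Sigma^0_2$.

Given $e$, take a deterministic counter program that never halts and signals
each new element of $W_e$. We build a machine that works in rounds. In round
$n$ it executes the next instruction of this program, increments a clock
counter, tosses $N$ fair coins, and halts unless all of them show heads. If it
survives a round with a signal, it runs a deterministic delay subroutine. The
subroutine uses auxiliary counters, takes at least $2^{n^2}$ steps, terminates,
and restores the clock. The modulus $D$ does not depend on $N$, so we can
choose $N$ with $2^N\ge2D$.

The machine survives $n$ rounds with probability $2^{-Nn}$, so it halts almost
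surely. If $W_e$ is infinite, then $\Ex H\ge2^{n^2-Nn}$ for infinitely many
$n$, and $\Ex H=\infty$. If $W_e$ is finite, then every late round has a
bounded number of steps and multiplies the register by at most $D$. Therefore
\[
\Ex\sum_{n<H}(1+Z_n)\le\mathrm{const}\cdot\sum_{n\ge0}(2^{-N}D)^n<\infty .
\]
By Lemma~\ref{lem:flow}(b,c), a flow of cost $0$ exists if and only if $W_e$ is
finite. Lemma~\ref{lem:sysB} and Proposition~\ref{prop:game}(b) now compute a
game from $\cR_d$ that has the value $0$ and has a solution if and only if
$W_e$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:values}]
Statement (ii) implies (i). Under (i), Lemma~\ref{lem:known}(a) and Tarski's
theorem allow us to enumerate the rational numbers below $v^\flat$ and those
above $v^\sharp$. This gives (iii).

Assume (iii). Increasing affine transformations with rational coefficients
preserve $\cC_d$ and semicomputability. So we may assume that
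$0<\alpha\le\beta<1$. Let $\alpha_n\uparrow\alpha$ be a computable sequence of
rational numbers. Consider the algorithm that generates the binary digits of a
uniform random number in $[0,1]$ and halts at stage $n$ if the first $n$ digits
show that this number is less than $\alpha_n$. It halts with probability
$\alpha$. Lemma~\ref{lem:sysA} gives a system representing $1-\alpha$.
Subtracting $1$ from its cost function gives a system representing
$\beta'=-\alpha$. In the same way, an algorithm that halts with probability
$1-\beta$ gives a system representing $\beta$. Since $\beta+\beta'\ge0$,
Proposition~\ref{prop:game}(a) implies (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pencil}]
Suppose that $c_t=(1-t)c_0+tc_1$ has the value $f(t)$ for every $t$. Each $c_t$
is coercive, so Lemma~\ref{lem:known}(a) applies. For a finitely supported
$\mu$, the function $t\mapsto\hc_t^\sharp(\mu)$ is finite and convex on
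$[0,1]$, hence upper semicontinuous. Thus the functions $v_n^\sharp(t)$ are
upper semicontinuous and decrease to $f$. Similarly, the functions
$v_n^\flat(t)$ are lower semicontinuous and increase to $f$. So $f$ is
continuous, and both limits are uniform by Dini's theorem. For each rational
$\varepsilon>0$ there are, therefore, an integer $n$ and a polynomial $Q$ with
rational coefficients such that
\[
Q(t)-\varepsilon<v_n^\flat(t)\le v_n^\sharp(t)<Q(t)+\varepsilon
\qquad\text{for all }t\in[0,1].
\]
By Tarski's theorem such a pair can be found by search. Hence $f$ is
computable.

Conversely, let $f$ be computable. After multiplication by a positive rational
number, $|f|\le1$. We use an effective version of the coin simulation
in~\cite{KO}. Put $f_0=f$. Given a computable $f_{n-1}$ with $|f_{n-1}|\le1$,
find a polynomial
\[
Q_n(t)=\sum_{i=0}^{N_n}\lambda_{ni}\binom{N_n}{i}t^i(1-t)^{N_n-i}
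\]
with dyadic coefficients $\lambda_{ni}\in[-2,2]$ such that
$f_n=2f_{n-1}-Q_n$ satisfies $|f_n|\le1$. By Bernstein's approximation theorem,
there is such a polynomial with $|f_n|\le1/2$, so an effective search succeeds.
Then $f=\sum_{n\ge1}2^{-n}Q_n$.

Consider the following algorithm. It chooses $n\ge1$ with probability $2^{-n}$
and tosses the coin with bias $t$ exactly $N_n$ times. If it sees $i$ heads, it
outputs $1$ with probability $(2+\lambda_{ni})/4$, and otherwise it outputs
$0$. The probability of the output $1$ is $\beta(t)=(2+f(t))/4$. Let one
machine run forever after the output $1$ and halt after the output $0$, and let
a second machine do the opposite. Apply Lemma~\ref{lem:sysA} to both machines,
and subtract $1$ from the second cost function. The resulting systems represent
$\beta(t)$ and $-\beta(t)$. Proposition~\ref{prop:game}(a) gives payoffs $c_t$
that are affine in $t$, belong to $\cC_d$ for $t=0,1$, and have the value
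$\beta(t)$. The payoffs $4c_t-2$ have the value $f(t)$.
\end{proof}

\end{document}
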